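\documentclass[centertags,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\par\smallskip\noindent\textbf{Proof}: }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\LARGE Counterexamples and an exact random step criterion for a multi-step proximal point algorithm in Hadamard spaces\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}: Khan and Maqbool stated that a multi-step proximal point algorithm converges strongly, under Condition (I), for uniformly continuous total asymptotically quasi-nonexpansive mappings. Given proximal parameters bounded away from $0$ and $\infty$, we construct a convex function and a $C^\infty$ quasi-nonexpansive mapping of a planar disc for which this fails for every choice of step sizes. We then determine how far randomization restores the theorem. We fix the proximal parameter, relax the proximal step, and draw the steps for the $m$ mappings independently from a law $\nu\ne\delta_0$ on $[0,b]$, $b<1$. Let $\alpha^*$ be the largest of $m$ such steps. Under Condition (I) and the summability and growth conditions of Khan and Maqbool, almost sure convergence holds for all Lipschitz mappings in all Hadamard spaces if and only if $\mathbb E\log(1/\alpha^*)=\infty$. The corresponding condition is $\mathbb E\log\log(e/\alpha^*)=\infty$ for H\"older mappings, and an atom of $\nu$ at $0$ for uniformly continuous mappings. Using Nikodym sets, we show that the atom is necessary already in the plane.

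\noindent\textbf{Keywords and Phrases}: Proximal point algorithm, Total asymptotically quasi-nonexpansive mapping, Random step size, Modulus of continuity, Nikodym set.

\noindent\textbf{2020 Mathematics Subject Classification:} 47H09, 47J26, 65K10, 28A75.

\section{Introduction}

The proximal point algorithm (PPA) minimizes a convex function by iterating its resolvents. It is due to Martinet \cite{Martinet} and Rockafellar \cite{Rockafellar}, and Ba\v{c}\'ak \cite{BacakPPA} extended it to Hadamard spaces. When the minimizer must also be fixed by given mappings, the resolvent is interlaced with a fixed point iteration. For the asymptotically nonexpansive mappings of Goebel and Kirk \cite{GK}, the usual choice is Schu's iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$ \cite{Schu}. Khan and Maqbool \cite{KM} combined one resolvent with $m$ such steps:
\begin{equation}\label{KM}
\begin{cases}
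y_{mn}=J_{k_n}x_n,\\
y_{(i-1)n}=(1-\alpha_n)y_{in}\oplus\alpha_nT_i^ny_{in},& i=m,\dots,1,\\
x_{n+1}=y_{0n},
\end{cases}
\end{equation}
where $0<a<\alpha_n\le b<1$. They state in \cite[Theorem 3.5 and Remark 3.6]{KM} that $\{x_n\}$ converges strongly to a solution when the $T_i$ are uniformly continuous and total asymptotically quasi-nonexpansive, with summable errors, and either Condition (I) holds or the domain is compact.

The delicate point in such results is the passage from $d(x_n,T^nx_n)\to0$ to $d(x_n,Tx_n)\to0$. Schu's argument compares a power of $T$ at $x_n$ and at $x_{n+1}$, and so needs control of all the powers. For quasi-nonexpansive classes this is an additional assumption. For instance, Liu \cite{Liu} imposes a H\"older condition common to all powers; see \cite{CA,SU} for related schemes. The estimate preceding (3.24) in \cite{KM} uses a common Lipschitz constant, which is not among the hypotheses there. We ask whether the theorem can be obtained with no such assumption, by choosing the step sizes well.

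For \eqref{KM} itself it cannot. In Theorem 3.8 the resolvent acts as a clock from which a smooth planar mapping reads the exponent $n$, and the algorithm fails for all step sequences at once. Proposition 3.9 shows that sharing one step size between two mappings causes a similar failure.

Once the resolvent is relaxed and the steps are independent with a common law $\nu$, there is an exact answer. Suppose that each $T_i$ has modulus of continuity $O(\omega)$, where $\omega$ is concave and $\omega(t)\ge2t$, and let $t_n$ be the $n$-th preimage of $1$ under $\omega$. Under the standing assumptions of Sections 2 and 3 and Condition (I), almost sure convergence holds for all such families if and only if
\begin{equation}\label{crit}
\sum_{n=1}^\infty\nu([0,t_n])^m=\infty .
\end{equation}
In particular, a suitable law handles all Lipschitz mappings, although the Lipschitz constants of their powers may grow exponentially. The uniform law does not, and some laws work for $m$ mappings but not for $m+1$.

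Random activations and random relaxations of fixed point iterations have been studied by Combettes and Pesquet \cite{CP} and by Combettes and Madariaga \cite{CM}. Our Lemma 3.1 is a standard quasi-Fej\'er estimate of that kind, and Theorem 3.2 applies Schu's comparison at random times. The main contributions are the criterion \eqref{crit} and the examples. One of the examples relies on the sets of Nikodym \cite{Nikodym} and Falconer \cite{Falconer}.

Section 2 contains the definitions and the results that we quote. Section 3 proves that \eqref{crit} is sufficient and necessary, and then treats the plane and the original scheme.

\section{Preliminaries}

A Hadamard space is a complete geodesic metric space $(X,d)$ in which
\begin{equation}\label{CN}
d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)
\end{equation}
for all $x,y,z\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the geodesic $[x,y]$ at distance $td(x,y)$ from $x$. The metric of such a space is jointly convex. Hilbert spaces are examples, and we identify the Euclidean plane with $\mathbb C$.

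Let $C\subset X$ be nonempty, closed and convex, and let $f:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Its resolvent with parameter $k>0$ is
\[
J_kx=\underset{y\in C}{\arg\min}\Big[f(y)+\frac1{2k}d^2(y,x)\Big].
\]

A mapping $T:C\to C$ with fixed point set $F(T)\neq\emptyset$ is \emph{total asymptotically quasi-nonexpansive} (compare \cite{ACZ}) if
\begin{equation}\label{taqn}
d(T^nx,p)\le d(x,p)+\lambda_n\xi(d(x,p))+\mu_n\qquad(x\in C,\ p\in F(T),\ n\ge1),
\end{equation}
where $\{\lambda_n\}$ and $\{\mu_n\}$ are nonnegative null sequences and $\xi$ is continuous and strictly increasing with $\xi(0)=0$. It is \emph{quasi-nonexpansive} if one can take $\lambda_n=\mu_n=0$.

We say that $(C,f,T_1,\dots,T_m)$ satisfies (H) if each $T_i$ is continuous and satisfies \eqref{taqn} with data $\lambda_{in},\mu_{in},\xi_i$, if
\[
\F=\bigcap_{i=1}^mF(T_i)\cap\arg\min f\ne\emptyset,
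\]
and if the following conditions of \cite{KM} hold:

\smallskip
\noindent(C1) $\sum_n\lambda_{in}<\infty$ and $\sum_n\mu_{in}<\infty$;

\noindent(C2) there are $M_i,M_i^*>0$ with $\xi_i(t)\le M_i^*t$ for $t\ge M_i$.
\smallskip

\noindent Then $\F$ is closed. Since $\xi_i(t)\le\xi_i(M_i)+M_i^*t$, there is a summable sequence $\gamma_n\ge0$ such that
\begin{equation}\label{gamma}
d(T_i^nx,p)+1\le(1+\gamma_n)(d(x,p)+1)\qquad(x\in C,\ p\in\F).
\end{equation}

\emph{Condition (I)}, which goes back to Senter and Dotson \cite{SD}, asks for a nondecreasing function $g$, with $g(0)=0$ and $g>0$ on $(0,\infty)$, such that
\[
\max\{d(x,J_kx),d(x,T_1x),\dots,d(x,T_mx)\}\ge g(\dist(x,\F))\qquad(x\in C).
\]
Under (H) it is automatic when $C$ is compact. The version in \cite{KM} is stronger, since it requires a single mapping to satisfy the inequality. The examples in Theorems 3.3, 3.6 and 3.8 satisfy the stronger version.

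By a \emph{modulus} we mean a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge2t$. It is an increasing bijection. We write $\omega^j$ for its $j$-th iterate and define
\[
t_0=1,\qquad\omega(t_{n+1})=t_n,\qquad\text{so that }t_{n+1}\le t_n/2.
\]
A mapping $T$ is of \emph{class $\omega$} if $d(Tx,Ty)\le K\omega(d(x,y))$ for some constant $K$ and all $x,y$. Finitely many uniformly continuous self-mappings of $C$ always belong to a common class. Indeed, convexity of $C$ makes their least common modulus of continuity subadditive, so it has a concave majorant tending to $0$ at $0$, to which we add $2t$.

We use the following known results.

\hd{Lemma 2.1} \cite[Section 2.2]{BacakBook}. The resolvent $J_k$ is well defined and nonexpansive, and $F(J_k)=\arg\min f$.

\hd{Lemma 2.2} (Nikodym sets) \cite{Falconer}; see also \cite[Chapter 11]{Mattila}. There is a Borel set $N\subset\mathbb C$ of Lebesgue measure zero such that every $y\in\mathbb C$ lies on a line $\ell$ with $\ell\setminus\{y\}\subset N$.

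\hd{Lemma 2.3} (Jankov--von Neumann) \cite[Theorems 18.1 and 21.10]{Kechris}. Let $Y,W$ be Polish spaces and let $B\subset Y\times W$ be a Borel set that projects onto $Y$. Then there is a universally measurable $w:Y\to W$ whose graph lies in $B$.

\section{Main results}

Fix $m\ge1$, $k>0$, $b\in(0,1)$ and a Borel probability measure $\nu\neq\delta_0$ on $[0,b]$. Let $\alpha_{in}$, $1\le i\le m$, $n\ge1$, be independent with law $\nu$. Starting from $x_1\in C$, put
\begin{equation}\label{R}
\begin{cases}
y_{mn}=(1-\alpha_{mn})x_n\oplus\alpha_{mn}J_kx_n,\\
y_{(i-1)n}=(1-\alpha_{in})y_{in}\oplus\alpha_{in}T_i^ny_{in},& i=m,\dots,1,\\
x_{n+1}=y_{0n}.
\end{cases}
\end{equation}
For $m=1$ and $f=0$, both \eqref{KM} and \eqref{R} reduce to Schu's iteration.

We call the update that uses $T_i^n$ \emph{stage} $s=nm-i+1$. We write $n=n(s)$, $i=i(s)$, $\beta_s=\alpha_{in}$ and $u_{s+1}=y_{(i-1)n}$, with $u_1=x_1$. If $i(s)<m$, put
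\[
Q_s(\alpha,u)=u,\qquad D_s(\alpha,u)=d^2(u,T_i^nu).
\]
If $i(s)=m$, put
\begin{gather*}
Q_s(\alpha,u)=(1-\alpha)u\oplus\alpha J_ku,\\
D_s(\alpha,u)=d^2(u,J_ku)+d^2\big(Q_s(\alpha,u),T_m^nQ_s(\alpha,u)\big).
\end{gather*}
In both cases $u_{s+1}=(1-\beta_s)q\oplus\beta_sT_i^nq$ with $q=Q_s(\beta_s,u_s)$. Moreover $Q_{s+m}=Q_s$, and $Q_s(\alpha,\cdot)$ is nonexpansive and fixes the points of $\F$. Each $u_s$ is a continuous function of $\beta_1,\dots,\beta_{s-1}$, which settles all questions of measurability.

\hd{Lemma 3.1.} Assume (H). Then:

\noindent(i) $d(u_s,u_{s+1})\to0$, and $d(u_s,u_{s+1})\le K\beta_s$ for a nonrandom constant $K$;

\noindent(ii) whenever $\liminf_n\dist(x_n,\F)=0$, the sequence $\{x_n\}$ converges to a point of $\F$;

\noindent(iii) almost surely,
\[
\varepsilon_s^2:=\frac{\int\alpha D_s(\alpha,u_s)\,d\nu(\alpha)}{\int\alpha\,d\nu(\alpha)}\longrightarrow0 .
\]
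\pf Let $p\in\F$. By \eqref{gamma} and convexity,
\[
d(u_{s+1},p)+1\le(1+\gamma_{n(s)})(d(u_s,p)+1).
\]
Hence $d(u_s,p)$ and $D_s(\alpha,u_s)$ have nonrandom bounds. Also, for $l\ge n$,
\[
d(x_l,p)\le\Gamma_nd(x_n,p)+\Gamma_n-1,\qquad\Gamma_n=\prod_{j\ge n}(1+\gamma_j)^m\to1.
\]
This holds for every $p\in\F$. Under the assumption of (ii), the sequence $\{x_n\}$ is therefore Cauchy, and its limit lies in the closed set $\F$.

Applying \eqref{CN} once, or twice if $i(s)=m$, gives
\[
d^2(u_{s+1},p)\le d^2(u_s,p)+K\gamma_{n(s)}-(1-b)\beta_sD_s(\beta_s,u_s).
\]
So $\sum_s\beta_sD_s(\beta_s,u_s)$ has a nonrandom bound. Since $d^2(u_s,u_{s+1})\le2\beta_s^2D_s(\beta_s,u_s)$, we obtain (i). Finally, $\beta_s$ is independent of $u_s$. Taking expectations gives $\mathbb E\sum_s\varepsilon_s^2<\infty$, and (iii) follows.\eop

\hd{Theorem 3.2.} Assume (H) and Condition (I), and let $T_1,\dots,T_m$ be of class $\omega$. If \eqref{crit} holds, then almost surely the sequence \eqref{R} converges strongly to a point of $\F$.
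\pf Since $\omega(t)\ge2t$, there is $l$ such that $d(T_ix,T_iy)\le\omega^l(d(x,y))$ for all $i,x,y$. Put $\tau_n=t_{(l+1)n}$. Let $i_n$ be the least index maximizing $d(x_n,T_ix_n)$, and let $s_n$ be the stage that uses $T_{i_n}^n$. Consider the event
\[
\Omega_n=\{\beta_s\le\tau_n\text{ for }s_n\le s<s_n+m\}.
\]
It is determined by the $\alpha_{ij}$ with $j\le n+1$. The $\alpha_{ij}$ with $j<n$ determine $s_n$, and conditionally on them $\Omega_n$ has the nonrandom probability $\nu([0,\tau_n])^m$. Thus $\Omega_2,\Omega_4,\dots$ are independent. The terms of \eqref{crit} are nonincreasing, so the probabilities of these events have infinite sum. By the Borel--Cantelli lemma, almost surely infinitely many of them occur.

Fix such an outcome for which also $\varepsilon_s\to0$. Suppose that $\Omega_n$ occurs, and write $s=s_n$, $T=T_{i_n}$ and $\eta_n^2=\varepsilon_s^2+\varepsilon_{s+m}^2$. By the definition of $\varepsilon_s$, there is $\alpha\in[0,b]$ with
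\[
D_s(\alpha,u_s)+D_{s+m}(\alpha,u_{s+m})\le\eta_n^2 .
\]
Put $q=Q_s(\alpha,u_s)$ and $q'=Q_s(\alpha,u_{s+m})$. Each of $d(q,u_s)$, $d(q,T^nq)$ and $d(q',T^{n+1}q')$ is at most $\eta_n$. By Lemma 3.1(i), there is a fixed integer $c$ such that, for large $n$,
\[
d(q,q')\le mK\tau_n\le t_{(l+1)n-c}.
\]
Consequently
\begin{align*}
d(q,Tq)&\le d(q,q')+d(q',T^{n+1}q')+d(T^{n+1}q',T^{n+1}q)+d(T(T^nq),Tq)\\
&\le mK\tau_n+\eta_n+t_{n-l-c}+\omega^l(\eta_n).
\end{align*}
The right side tends to $0$, and so does $d(q,x_n)$ by Lemma 3.1(i). Uniform continuity and the choice of $i_n$ now give $\max_id(x_n,T_ix_n)\to0$ along the indices $n$ for which $\Omega_n$ occurs. Also $d(x_n,J_kx_n)\le\varepsilon_{(n-1)m+1}\to0$. Condition (I) and Lemma 3.1(ii) finish the proof.\eop

We next show that \eqref{crit} cannot be weakened. In the example, each stage leaves a small mark in a new coordinate. If no $m$ consecutive steps are too small, the marks tell each mapping which of its powers is being computed. The first half of the orbit amplifies this information, and the second half brings the orbit back close to its starting point.

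\hd{Theorem 3.3.} Let $\omega$ be a modulus with $\sum_n\nu([0,t_n])^m<\infty$, and let $0<\varepsilon<1$. There are a compact convex set $C\ni0$ in a separable Hilbert space, a point $x_1\in C$ and mappings $T_1,\dots,T_m:C\to C$ of class $\omega$, each satisfying
\begin{equation}\label{good}
\|Tx\|\le\|x\|,\qquad\|x-Tx\|\ge\tfrac12\|x\|\qquad(x\in C),
\end{equation}
such that the sequence \eqref{R} with $f=0$ satisfies $\inf_n\|x_n\|>0$ with probability at least $1-\varepsilon$.

\smallskip
By \eqref{good}, the mappings are quasi-nonexpansive with unique fixed point $0$. So (H) and Condition (I) hold, and $\F=\{0\}$.

\pf \textbf{Step 1: the domain.} The hypothesis forces $\nu(\{0\})=0$. We can therefore choose $a_s\in(0,1]$ such that
\[
a_s=t_{\lfloor n(s)/4\rfloor}\text{ for all large }s,\qquad\sum_s\nu([0,a_s])^m\le\varepsilon .
\]
With probability at least $1-\varepsilon$,
\begin{equation}\label{event}
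\max\{\beta_{s-m},\dots,\beta_{s-1}\}>a_s\qquad\text{for all }s>m.
\end{equation}
Put
\[
\delta_s=\frac1{100\,n(s)},\qquad\rho=2^{-m}\prod_{s\ge1}(1-\delta_s^2)\in(0,\tfrac12],\qquad\theta_s=\rho^2a_s\delta_s .
\]
Let $H$ be the complex Hilbert space with orthonormal basis consisting of $e_0$ and the vectors $e_{s,j}$, $s\ge1$, $1\le j\le n(s)$. Let
\[
C=\Big\{x\in H:\ \|x\|\le1,\ \ \sum_j|\langle x,e_{s,j}\rangle|^2\le\delta_s^2\text{ for all }s\Big\},\qquad x_1=e_0 .
\]
The set $C$ is convex and symmetric. It is compact because $\sum\delta_s^2<\infty$.

Write $e_s^*=e_{s,n(s)}$ and $V_s=\operatorname{span}\{e_0,e_1^*,\dots,e_{s-1}^*\}$. For $s>m$, let $\pi_s(x)$ be the norm of the orthogonal projection of $x$ on $\operatorname{span}\{e^*_{s-m},\dots,e^*_{s-1}\}$. Define
\[
A_s=\{u\in C\cap V_s:\ \|u\|\ge\rho,\ \ \pi_l(u)\ge\theta_l\text{ for }m<l\le s\}.
\]

\textbf{Step 2: the prescribed orbits.} Fix $s$ and let $n=n(s)$. Put
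\[
c_{s,0}=\min\{\theta_s,\theta_{s+m}\},\quad c_{s,j}=\min\{\delta_s,\omega^j(c_{s,0})\}\ \ (0<j<n),\quad c_{s,n}=\delta_s .
\]
These numbers are nondecreasing in $j$. Let $\vartheta=\min\{\pi/2,2\pi/(n+1)\}$. Define $\zeta_{s,0}=1$ and, for $0\le j<n$,
\[
\zeta_{s,j+1}=\begin{cases}-e^{\ii\vartheta}\zeta_{s,j}&\text{if $n$ is odd and }j\ge(n-1)/2,\\ -\zeta_{s,j}&\text{otherwise.}\end{cases}
\]
Then $\zeta_{s,n}=1$ if $n\ge2$, and $\zeta_{s,n}=-\ii$ if $n=1$. For $u\in V_s$ put $\phi_{s,0}(u)=u$ and
\[
\phi_{s,j}(u)=\zeta_{s,j}\Big(\sqrt{1-c_{s,j}^2}\;u+c_{s,j}\|u\|e_{s,j}\Big)\qquad(1\le j\le n).
\]
Each $\phi_{s,j}$ is nonexpansive, preserves norms and maps $A_s$ into $C$. It satisfies $\|\phi_{s,j}(u)-\zeta_{s,j}u\|\le2c_{s,j}\|u\|$. It has a left inverse $\Lambda_{s,j}:H\to V_s$ which is a scalar multiple of the orthogonal projection, with $\|\Lambda_{s,j}\|\le1.001$.

Fix $i$, and call the sets $P_{s,j}=\phi_{s,j}(A_s)$ with $i(s)=i$ and $0\le j<n(s)$ \emph{pieces}. We claim that
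\begin{equation}\label{sep}
P_{s,j}\text{ is at distance at least }\rho c_{s,j}\text{ from every other piece.}
\end{equation}
If $j\ge1$, the $e_{s,j}$-coordinate has modulus at least $\rho c_{s,j}$ on $P_{s,j}$ and vanishes on all other pieces. This proves \eqref{sep} for $j\ge1$, and it also separates $P_{s,0}$ from the other pieces of stage $s$. On pieces of stages $s'\le s-m$ we have $\pi_s=0$, whereas $\pi_s\ge\theta_s$ on $P_{s,0}$. On pieces of stages $s'\ge s+m$ we have $\pi_{s+m}\ge\theta_{s+m}/2$, whereas $\pi_{s+m}=0$ on $P_{s,0}$. This proves \eqref{sep}.

\textbf{Step 3: the mappings.} For $0\le j<n(s)$ let
\[
\Delta_{s,j}=(\phi_{s,j}+\phi_{s,j+1})\circ\Lambda_{s,j}.
\]
This mapping is $3$-Lipschitz. Since $|\zeta_{s,j}+\zeta_{s,j+1}|\le\sqrt2$,
\begin{equation}\label{size}
\|\Delta_{s,j}x\|\le1.001\big(|\zeta_{s,j}+\zeta_{s,j+1}|+4c_{s,j+1}\big)\|x\|\le\tfrac32\|x\|.
\end{equation}
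We claim that, for a constant $K$ independent of $s$ and $j$,
\begin{equation}\label{size2}
\sup_{x\in C}\|\Delta_{s,j}x\|\le K\omega(c_{s,j}).
\end{equation}
It is enough to consider large $s$. With $n=n(s)$ and $r=\lfloor(n+1)/4\rfloor$, we then have $c_{s,0}\ge\rho^2t_r/(100(n+1))$. Since $\omega(t)\ge2t$, some $O(\log n)$ applications of $\omega$ raise this number to at least $t_r$, and $r$ further applications raise it to at least $1$. Hence $c_{s,j}=\delta_s$ for $j\ge(n-1)/2$. It follows that $c_{s,j+1}\le\omega(c_{s,j})$ for all $j<n$. It also follows that $|\zeta_{s,j}+\zeta_{s,j+1}|$, when it is not zero, is at most $2\pi/n=200\pi c_{s,j}$. Now \eqref{size} gives \eqref{size2}.

Put
\[
\chi_{s,j}(x)=\max\Big\{0,\,1-\frac{2\dist(x,P_{s,j})}{\rho c_{s,j}}\Big\},\qquad
\Delta_i=\sum_{i(s)=i}\ \sum_{j<n(s)}\chi_{s,j}\Delta_{s,j}.
\]
By \eqref{sep}, at most one of the cutoffs in this sum is nonzero at any point. Write $c=c_{s,j}$. On $C$, the term $\chi_{s,j}\Delta_{s,j}$ is bounded by $K\omega(c)$ and has Lipschitz constant at most $3+2K\omega(c)/(\rho c)$. Its values at two points at distance $t$ therefore differ by at most
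\[
K'\omega(c)\min\{1,t/c\}\le K'\omega(t),
\]
where $K'$ is independent of $s,j$ and the last inequality uses concavity. At most two terms contribute to $\Delta_ix-\Delta_iy$, so $\Delta_i$ is of class $\omega$ on $C$.

Let $P_C$ be the metric projection on $C$, and let $\Pi_r$ be the metric projection on the ball of radius $r$ about $0$. Define
\[
T_ix=\Pi_{\|x\|}P_C(-x+\Delta_ix).
\]
Then $T_i$ maps $C$ into $C$ and $\|T_ix\|\le\|x\|$. It is of class $\omega$, because $\Pi_ry$ is $1$-Lipschitz in each of $r$ and $y$. Both projections are nonexpansive and fix $-x$, so \eqref{size} yields $\|T_ix+x\|\le\frac32\|x\|$. This proves \eqref{good}. By construction,
\begin{equation}\label{orbit}
T_{i(s)}\phi_{s,j}(u)=\phi_{s,j+1}(u)\qquad(u\in A_s,\ 0\le j<n(s)).
\end{equation}

\textbf{Step 4: the iteration.} Assume \eqref{event}. We show by induction that $u_s\in A_s$, which is clear for $s=1$. Suppose that $u_l\in A_l$ for $l\le s$. For these $l$, \eqref{orbit} gives
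\begin{gather*}
u_{l+1}=\kappa_lu_l+\beta_l\zeta_{l,n(l)}\delta_l\|u_l\|e_l^*,\\
\kappa_l=1-\beta_l+\beta_l\zeta_{l,n(l)}\sqrt{1-\delta_l^2}.
\end{gather*}
Here $|\kappa_l|\ge1/2$ for $l\le m$ and $\kappa_l\ge1-\delta_l^2$ for $l>m$. Thus the product of the $|\kappa_l|$ over any set of indices is at least $\rho$. Hence the point $u_{s+1}\in C\cap V_{s+1}$ satisfies
\[
|\langle u_{s+1},e_0\rangle|\ge\rho,\qquad|\langle u_{s+1},e_l^*\rangle|\ge\rho^2\beta_l\delta_l\quad(l\le s).
\]
As $\{\delta_l\}$ is nonincreasing, \eqref{event} gives $u_{s+1}\in A_{s+1}$. In particular $\|x_n\|\ge\rho$ for all $n$.\eop

Our two planar examples use a circle mapping as a delay mechanism. Write $E(\theta)=\exp(\ii\pi\theta/6)$, so that angles are measured modulo $12$. Let
\[
I_0=[-1,1],\quad I_1=[3,5],\quad I_2=[7,9],\quad\Sigma=\{rE(\theta):r>0,\ |\theta|<1\}.
\]
Fix a $C^\infty$ function $G:\mathbb R\to\mathbb R$ such that $G(\theta)-\theta$ is $12$-periodic with values in $[2,10]$, and
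\[
G(\theta)=\tfrac72\text{ on }I_0,\qquad G(\theta)=3\theta-2\text{ on }I_1,\qquad G(\theta)=3\theta-10\text{ on }I_2 .
\]
Let $\varrho:\mathbb C\to[0,\infty)$ and $\psi:\mathbb C\to[-\frac12,\frac32]$ be continuous and vanish outside $\Sigma$. Let $\chi_1,\chi_2:[0,\infty)\to[0,1]$ be continuous with $\chi_1\chi_2=0$. For $x=rE(\theta)$ put
\begin{equation}\label{planar}
Tx=\chi_1(r)\max\{r-\varrho(x),0\}\,E\big(G(\theta)+\psi(x)\big)+\chi_2(r)\,\frac x2 .
\end{equation}

\hd{Lemma 3.4.} Every mapping \eqref{planar} is continuous and satisfies \eqref{good} on $\mathbb C$. There are continuous functions $h_n:I_0\to I_1$, $n\ge2$, which do not depend on $\varrho,\psi,\chi_1,\chi_2$, such that $|h_n-\frac72|\le2\cdot3^{2-n}$ and
\[
T^{n-1}\big(rE(h_n(\theta))\big)=rE(\theta)\qquad\text{whenever }\theta\in I_0\text{ and }\chi_1(r)=1 .
\]
\pf Clearly $|Tx|\le|x|$, which also gives continuity at $0$. If $\chi_1(r)=0$, then $|x-Tx|\ge|x|/2$. Otherwise $Tx$ lies on a ray that makes an angle of at least $\pi/3$ with $x$, because $G(\theta)+\psi(x)-\theta\in[2,10]$. So \eqref{good} holds.

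Modulo $12$, the function $G$ maps $I_1$ affinely onto an arc containing $I_2\cup I_0$, and $I_2$ affinely onto an arc containing $I_0\cup I_1$. Composing inverse branches, we obtain an affine $h_n:I_0\to I_1$ such that $G^{n-1}h_n(\theta)\equiv\theta$ and the points $G^jh_n(\theta)$, $0\le j\le n-2$, lie alternately in $I_1$ and $I_2$ modulo $12$. The periodic orbit $\{\frac72,\frac{17}2\}$ has the same itinerary, so $3^{n-2}|h_n(\theta)-\frac72|\le2$. Finally, $T(rE(\theta'))=rE(G(\theta'))$ when $\theta'\in I_1\cup I_2$ and $\chi_1(r)=1$.\eop

In the plane there are no new coordinates in which to leave marks. Instead we need an arbitrarily short random step which, with high probability, leaves the set of possible starting positions. Nikodym sets provide such a step.

\hd{Lemma 3.5.} Suppose that $\nu(\{0\})=0$. Let $\sigma$ be a finite Borel measure on a compact set $Z\subset\mathbb C\setminus\{0\}$, and let $\eta,\varepsilon>0$. There are a compact set $Y\subset Z$, a continuous $v:Y\to\mathbb C$ and a compact set $Z'$ such that:

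\noindent(i) $|v(x)|\le\eta$ and $|x+v(x)|\le|x|$ on $Y$;

\noindent(ii) $Z'$ is disjoint from $Y$ and lies in the closed $\eta$-neighbourhood of $Y$;

\noindent(iii) $(\sigma\otimes\nu)\{(x,\alpha):x\in Y,\ x+\alpha v(x)\in Z'\}\ge\sigma(Z)-\varepsilon$.
\pf Let $N$ be as in Lemma 2.2 and let $\mathbb T$ be the unit circle. Let $B$ consist of the pairs $(y,w)\in\mathbb C\times\mathbb T$ such that
\[
\nu\{\alpha:y+\alpha qw\in N\}=1\quad\text{for every rational }q\ne0 .
\]
This is a Borel set. It projects onto $\mathbb C$ because $\nu(\{0\})=0$. By Lemma 2.3 and a modification on a null set, there is a Borel function $w$ with $(y,w(y))\in B$ for Lebesgue almost every $y$.

For $x\in Z$ and $(\zeta,a)\in\mathbb T\times\mathbb C$, put $y=\bar\zeta(x-a)$. For fixed $x$, the change of variables $(\zeta,a)\mapsto(\zeta,y)$ preserves the product of arc length and area. So for almost every $(\zeta,a)$ we have
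\[
y\notin N,\qquad(y,w(y))\in B,\qquad\zeta w(y)\text{ is not perpendicular to }x .
\]
By Fubini's theorem, we can fix $(\zeta,a)$ for which these properties hold for $\sigma$-almost every $x$. For such $x$ put $v(x)=q\zeta w(y)$, where $q$ is the first nonzero rational, in a fixed enumeration, for which the inequalities in (i) hold. Such a $q$ exists by the third property, and $v$ is Borel.

Let $N'=a+\zeta N$. Then $\sigma(N')=0$, whereas $x+\alpha v(x)\in N'$ for $(\sigma\otimes\nu)$-almost every $(x,\alpha)$. Lusin's theorem gives a compact set $Y\subset Z\setminus N'$, with $\sigma(Z\setminus Y)<\varepsilon/2$, on which $v$ is defined and continuous. The image of $\sigma|_Y\otimes\nu$ under $(x,\alpha)\mapsto x+\alpha v(x)$ is carried by the points of $N'$ within distance $\eta$ of $Y$. By inner regularity, a compact set $Z'$ of such points carries all but $\varepsilon/2$ of its mass.\eop

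\hd{Theorem 3.6.} Suppose that $\nu(\{0\})=0$, and let $0<\varepsilon<1$. There is a continuous self-mapping $T$ of $C=\{x\in\mathbb C:|x|\le2\}$ satisfying \eqref{good} such that the sequence \eqref{R}, with $m=1$, $f=0$ and $x_1=2$, satisfies $\inf_n|x_n|\ge1/2$ with probability at least $1-\varepsilon$.
\pf Write $\alpha_n=\alpha_{1n}$. Choose $a\in(0,1)$ with $\nu([0,a])\le\varepsilon/2$. Let $Z_2=[1,2-a]$, let $\sigma_2$ be the restriction to $Z_2$ of the law of $2-\alpha_1$, and let $\eta_2=a/8$.

Given $Z_n,\sigma_n,\eta_n$, apply Lemma 3.5 with error $2^{-n}\varepsilon$ to obtain $Y_n$, $v_n$ and $Z_{n+1}$. Let $\sigma_{n+1}$ be the restriction to $Z_{n+1}$ of the image of $\sigma_n|_{Y_n}\otimes\nu$ under $(x,\alpha)\mapsto x+\alpha v_n(x)$, and put
\[
\eta_{n+1}=\tfrac14\min\{\eta_n,\dist(Y_n,Z_{n+1})\}>0.
\]
Every $\sigma_n$ has mass at least $1-\varepsilon$. All the sets $Z_n$, and all the points $x+v_n(x)$ with $x\in Y_n$, lie within distance $\sum\eta_n\le a/6$ of $Z_2$. They therefore lie in $\Sigma\cap\{1/2\le|x|\le2-a/2\}$.

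For $l>n$, the set $Y_l$ lies within distance $\frac43\eta_{n+1}\le\frac13\dist(Y_n,Z_{n+1})$ of $Z_{n+1}$. Hence each $Y_n$ is at positive distance from the union of the others, and the $Y_n$ have pairwise disjoint open neighbourhoods $U_n\subset\Sigma$.

For $x\in Y_n$ write $x+v_n(x)=r'E(\theta')$ with $\theta'\in I_0$, and set
\[
\varrho_n(x)=|x|-r',\qquad\psi_n(x)=h_n(\theta')-\tfrac72 .
\]
By Tietze's theorem, these functions extend continuously to $\mathbb C$ so that they vanish outside $U_n$ and keep the bounds
\[
0\le\varrho_n\le\eta_n,\qquad-\tfrac12\le\psi_n\le\tfrac32,\qquad|\psi_n|\le2\cdot3^{2-n}.
\]
The series $\varrho=\sum\varrho_n$ and $\psi=\sum\psi_n$ converge uniformly. Define $T$ by \eqref{planar}, with $\chi_1=1$ on $[0,2-a/2]$ and $\chi_2(2)=1$.

Then $T(2)=1$, so $x_2=2-\alpha_1$. For $x\in Y_n$ we have $Tx=r'E(h_n(\theta'))$, and Lemma 3.4 gives $T^nx=x+v_n(x)$. Thus $x_{n+1}=x_n+\alpha_nv_n(x_n)$ whenever $x_n\in Y_n$. By induction, $\sigma_n$ is the distribution of $x_n$ on the event
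\[
\{x_l\in Y_l\text{ for }2\le l<n,\ \ x_n\in Z_n\}.
\]
These events decrease, so their intersection has probability at least $1-\varepsilon$.\eop

Say that $\nu$ is \emph{sufficient} for a class of mappings if \eqref{R} converges almost surely to a point of $\F$ in every Hadamard space and from every starting point, whenever (H) and Condition (I) hold and $T_1,\dots,T_m$ belong to the class. Put $\alpha^*=\max_{i\le m}\alpha_{i1}$, and interpret $1/0$ as $\infty$.

\hd{Corollary 3.7.} A law $\nu\ne\delta_0$ on $[0,b]$ is sufficient

\noindent(i) for the mappings of class $\omega$ if and only if \eqref{crit} holds;

\noindent(ii) for the Lipschitz mappings if and only if $\mathbb E\log(1/\alpha^*)=\infty$;

\noindent(iii) for the H\"older mappings of a given exponent $\gamma\in(0,1)$ if and only if $\mathbb E\log\log(e/\alpha^*)=\infty$;

\noindent(iv) for the uniformly continuous mappings if and only if $\nu(\{0\})>0$.

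\noindent Assertion (iv) remains true if $C$ is required to be a Euclidean disc.
\pf Theorems 3.2 and 3.3 give (i). The series in \eqref{crit} is the expected number of indices $n$ with $\alpha^*\le t_n$. For $\omega(t)=2t$ we have $t_n=2^{-n}$, and (ii) follows.

For (iii), take $\omega(t)=2t+2t^\gamma$. Every $\gamma$-H\"older mapping is of class $\omega$, and the converse holds on bounded sets. Here $(t_n/4)^{1/\gamma}\le t_{n+1}\le(t_n/2)^{1/\gamma}$. So for $n\ge1$, $\log(1/t_n)$ lies between two positive multiples of $\gamma^{-n}$, which gives (iii).

If $\nu(\{0\})>0$, then \eqref{crit} holds for every modulus. If $\nu(\{0\})=0$, apply Theorem 3.6 and take the remaining $m-1$ mappings to be the identity. This proves (iv) and the last assertion.\eop

We return to the original scheme \eqref{KM}. The next result shows that, when the proximal step is not relaxed, no rule for choosing the steps can help, whether it is deterministic, random or adaptive.

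\hd{Theorem 3.8.} Let $0<\inf k_n\le\sup k_n<\infty$. There are a closed disc $C\subset\mathbb C$ centred at $0$, a $C^\infty$ mapping $T:C\to C$ satisfying \eqref{good}, a Lipschitz convex function $f$ with $\F=\{0\}$, and a point $x_1\in C$, with the following property. For every sequence $\{\alpha_n\}\subset[0,1]$, the sequence \eqref{KM} with $m=1$ converges to the point $1$, which is not fixed by $T$.
\pf For $n\ge2$ put $r_n=1+c\sum_{l>n}k_l/l^2$, where $c>0$ is so small that $r_2+k_2c/9\le2$. Let $\varphi$ be the continuous function that vanishes on $[0,1]$, has slope $c/n^2$ on $[r_n,r_{n-1}]$ for $n\ge3$, and has slope $4/k_2$ on $[r_2,\infty)$. It is convex and nondecreasing. Put
\[
f(x)=\varphi(|x|),\qquad x_1=4+4k_1/k_2,\qquad C=\{x:|x|\le x_1\}.
\]
For positive $r,r'\in C$, we have $J_{k_n}r=r'$ exactly when $(r-r')/k_n\in\partial\varphi(r')$. Therefore
\begin{equation}\label{clock}
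J_{k_1}x_1=4,\qquad J_{k_2}([2,4])=\{r_2\},\qquad J_{k_n}r_{n-1}=r_n\quad(n\ge3).
\end{equation}

Since $\inf k_n>0$, for small $c'>0$ the discs with centres $r_n$ and radii $c'/n^2$ are pairwise disjoint and lie in $\Sigma$. Let $\chi:\mathbb C\to[0,1]$ be smooth and supported in the unit disc, with $\chi(0)=1$. Put
\[
\psi(x)=\sum_{n\ge2}\big(h_n(0)-\tfrac72\big)\,\chi\big(n^2(x-r_n)/c'\big).
\]
The derivatives of order $j$ of the $n$-th term are $O(3^{-n}n^{2j})$, so $\psi$ is $C^\infty$. Define $T$ by \eqref{planar}, with $\varrho=0$ and with smooth cutoffs chosen as follows: $\chi_1$ is supported in $(1/2,3)$ and equals $1$ on $[1,2]$, while $\chi_2$ is supported in $(3,\infty)$ and $\chi_2(4)=1$.

Then $T$ is $C^\infty$ and $T(4)=2$. For $n\ge2$ we have $Tr_n=r_nE(h_n(0))$, so $T^nr_n=r_n$ by Lemma 3.4. Whatever the steps are, \eqref{clock} now gives $x_2\in[2,4]$ and $x_{n+1}=r_n$ for $n\ge2$. Hence $x_n\to1$.\eop

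Even without a proximal step, the independent steps in Theorem 3.2 cannot be replaced by a common one.

\hd{Proposition 3.9.} Let the $\alpha_n$ be independent with law $\nu$, possibly with an atom at $0$, and let $0<\varepsilon<1$. There are uniformly continuous quasi-nonexpansive self-mappings $T_1,T_2$ of a bounded closed convex set $C$ in a Hilbert space, and a point $x_1\in C$, with the following properties. For $f=0$, Condition (I) holds and $\F=\{0\}$, but the sequence \eqref{KM} with $m=2$ satisfies $\inf_n\|x_n\|>0$ with probability at least $1-\varepsilon$.
\pf Let $C$ be the product of the closed unit balls of $\mathbb C$ and $\ell^2$. Let $S$ be one half of the unilateral shift, let $e_0$ be the first basis vector of $\ell^2$, and put
\[
w_n=\prod_{j=1}^n\big((1-\alpha_j)I+\alpha_jS^j\big)e_0 .
\]
Almost surely $\|w_n\|\le\prod_{j\le n}(1-\alpha_j/2)\to0$. By Egorov's theorem, and since $\nu((0,a))\to0$ as $a\downarrow0$, there are positive numbers $a_n$ and $\eta_n\to0$ such that the event
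\[
\Omega=\{\|w_n\|\le\eta_n\text{ and }\alpha_n\notin(0,a_n)\text{ for all }n\}
\]
has probability at least $1-\varepsilon$.

Let $Y_n$ be the compact set of those values of $w_n$, for $\alpha_1,\dots,\alpha_n\in[0,b]$ with $\alpha_n\ge a_n$, that have norm at most $\eta_n$. It does not contain $0$. The vector $w_n$ determines the polynomial $\prod_{j\le n}(1+\frac{\alpha_j}{1-\alpha_j}z^j)$. Comparing the coefficients of $z,z^2,\dots$ in turn shows that a polynomial has at most one representation $\prod_{j\ge1}(1+c_jz^j)$. Hence the $Y_n$ are pairwise disjoint.

On the compact set $\{0\}\cup\bigcup_nY_n$, define $\theta=3\pi/2$ on $Y_1$, $\theta=\pi+\pi/n$ on $Y_n$ for odd $n\ge3$, and $\theta=\pi$ elsewhere. This function is continuous, so it has a uniformly continuous extension $\theta:\ell^2\to[\pi,3\pi/2]$. Put
\[
T_1(z,w)=(e^{\ii\theta(w)}z,w),\qquad T_2(z,w)=(z,Sw),\qquad x_1=(1,e_0).
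\]
Both mappings are uniformly continuous and quasi-nonexpansive on $C$. They move $(z,w)$ by at least $|z|$ and $\|w\|/2$ respectively, so $\F=\{0\}$ and Condition (I) holds. We have $x_{n+1}=(z_{n+1},w_n)$, where $z_1=1$ and
\[
z_{n+1}=\big(1-\alpha_n+\alpha_ne^{\ii n\theta(w_n)}\big)z_n .
\]
On $\Omega$, for each $n$ either $\alpha_n=0$ or $w_n\in Y_n$. Hence $|z_2|\ge1/\sqrt2$ and $z_{n+1}=z_n$ for $n\ge2$.\eop

\hd{Remark 3.10.} (i) Let $U$ be uniform on $(0,1)$, let $p>0$, and let $\nu$ be the law of $\exp(-U^{-p})$. Then $\nu([0,2^{-n}])=(n\log2)^{-1/p}$ for $n\ge2$. So $\nu$ is sufficient for families of $m$ Lipschitz mappings exactly when $m\le p$. No law with a bounded density is sufficient even for one Lipschitz mapping.

(ii) Theorem 3.8 shows that Lemma 3.1(iii), Theorems 3.2 and 3.5, and the compactness assertion of Remark 3.6 in \cite{KM} fail when ``quasi nonexpansive'' has its usual meaning \eqref{taqn}. The preliminaries of \cite{KM} define only the smaller class in which the inequality is required for all pairs of points. In that class, uniform continuity of $T$ makes its powers uniformly equicontinuous, and our examples do not apply.

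\hd{Open Questions:} (i) The example in Theorem 3.3 is infinite-dimensional. Does Corollary 3.7(ii) remain true when $C$ is required to lie in a fixed Euclidean space $\mathbb R^d$, $d\ge2$? (ii) What replaces \eqref{crit} for $\triangle$-convergence, when demiclosedness is assumed instead of Condition (I)?

\begin{thebibliography}{99}
\bibitem{ACZ} Ya. I. Alber, C. E. Chidume and H. Zegeye, Approximating fixed points of total asymptotically nonexpansive mappings, Fixed Point Theory Appl. 2006, Article 10673.
\bibitem{BacakPPA} M. Ba\v{c}\'ak, The proximal point algorithm in metric spaces, Israel J. Math. 194 (2013), 689--701.
\bibitem{BacakBook} M. Ba\v{c}\'ak, Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, 2014.
\bibitem{CA} C. E. Chidume and B. Ali, Convergence theorems for finite families of asymptotically quasi-nonexpansive mappings, J. Inequal. Appl. 2007, Article 68616.
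\bibitem{CM} P. L. Combettes and J. I. Madariaga, A geometric framework for stochastic iterations, preprint, 2025.
\bibitem{CP} P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping, SIAM J. Optim. 25 (2015), 1221--1248.
\bibitem{Falconer} K. J. Falconer, Sets with prescribed projections and Nikodym sets, Proc. London Math. Soc. (3) 53 (1986), 48--64.
\bibitem{GK} K. Goebel and W. A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 35 (1972), 171--174.
\bibitem{Kechris} A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.
\bibitem{KM} M. A. A. Khan and H. A. Maqbool, A multi-step approximant for fixed point problem and convex optimization problem in Hadamard spaces, arXiv:1802.09717 (2018).
\bibitem{Liu} Q. Liu, Iteration sequences for asymptotically quasi-nonexpansive mapping with an error member of uniform convex Banach space, J. Math. Anal. Appl. 266 (2002), 468--471.
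\bibitem{Martinet} B. Martinet, R\'egularisation d'in\'equations variationnelles par approximations successives, Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle 4 (1970), 154--158.
\bibitem{Mattila} P. Mattila, Fourier Analysis and Hausdorff Dimension, Cambridge University Press, 2015.
\bibitem{Nikodym} O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles, Fund. Math. 10 (1927), 116--168.
\bibitem{Rockafellar} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.
\bibitem{Schu} J. Schu, Weak and strong convergence to fixed points of asymptotically nonexpansive mappings, Bull. Austral. Math. Soc. 43 (1991), 153--159.
\bibitem{SD} H. F. Senter and W. G. Dotson, Approximating fixed points of nonexpansive mappings, Proc. Amer. Math. Soc. 44 (1974), 375--380.
\bibitem{SU} N. Shahzad and A. Udomene, Approximating common fixed points of two asymptotically quasi-nonexpansive mappings in Banach spaces, Fixed Point Theory Appl. 2006, Article 18909.
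\end{thebibliography}

\end{document}
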